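# Zero-Chains Are Complete for Smooth Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for $\min_x\max_y f(x,y)$ are proved with zero-chains, and upper bounds by designing algorithms. We show that the two tasks are dual. Take any class of problems given by convex, dimension-free constraints on the blocks of the Hessian, with nonempty interior. One example is the class $\mathcal F(m_x,m_y,L_x,L_{xy},L_y)$ studied by Wang and Li [1]. Let $Z_T$ be the best lower bound that a zero-chain gives on the relative distance to the solution after $T$ steps. We prove that a fixed-step method attains error $Z_T+\epsilon$ in $T$ rounds of gradient queries. The number of queries per round is polynomial and independent of the dimension. In high dimension no randomized algorithm attains $Z_T-\epsilon$, even with exponentially many queries per round and access to all derivatives. For the quadratic members of a class, a constant number of gradients per round suffices, and we determine the optimal linear rate exactly. A square law follows: if the quadratics of a class can be solved at rate $\frac{N-1}{N+1}$, then gradient descent-ascent solves the whole class at every rate above $\frac{N^2-1}{N^2+1}$.

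## 1 Introduction

We are concerned with the oracle complexity of the problem

$$\min_x\max_y f(x,y), \tag{1}$$

where $f$ is smooth, strongly convex in $x$ and strongly concave in $y$.

The answer depends in a delicate way on what is assumed about the Hessian. In the class $\mathcal F(m_x,m_y,L_x,L_{xy},L_y)$, the two diagonal blocks and the interaction block have separate bounds. Write $\kappa_x=L_x/m_x$, $\kappa_y=L_y/m_y$ and $\kappa_{xy}=L_{xy}/\sqrt{m_xm_y}$. Zhang et al. [2] proved the lower bound $\Omega\big(\sqrt{\kappa_x+\kappa_y+\kappa_{xy}^2}\,\ln(1/\epsilon)\big)$. Their hard instance is a quadratic *zero-chain*, a function whose gradient reveals one new layer of coordinates at a time. Wang and Li [1] nearly matched this bound for quadratics, obtained a larger bound for general functions, and asked whether their quadratic method extends. Podlipnova et al. [3] recently showed that it does not, by finding a harder, non-quadratic zero-chain.

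That settles one class. Two questions behind it return whenever the assumptions change.

- If no harder zero-chain exists, must a faster algorithm exist?
- How much harder than its quadratic members can a class be?

We address both questions for all classes defined by convex constraints on the Hessian (Definition 1). These include classes of minimization problems, multi-block minimax problems and general-sum games. Our results are the following.

1. **Zero-chains are complete for round complexity.** For every class and every $T$, the optimal error after $T$ rounds of parallel queries equals the best zero-chain bound $Z_T$. No constant or logarithmic factor is lost. Polynomially many gradients per round suffice to approach $Z_T$ (Theorem 1). Exponentially many queries per round to any local oracle do not beat it (Theorem 2).
2. **Quadratic classes are solved exactly.** For quadratics, a constant number of gradients per round suffices (Theorem 3). The optimal linear rate has a geometric description, and a stationary method with bounded memory approaches it (Theorem 4).
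3. **A square law holds in every class.** Neither acceleration, nor parallelism, nor the restriction to quadratics gains more than a square root over gradient descent-ascent with a constant step matrix (Theorem 5).

Theorem 1 counts rounds. For non-quadratic functions, we determine the rate per individual gradient only up to the square in Theorem 5.

## 2 Preliminaries

A point is a matrix $z\in\mathbb R^{k\times n}$ whose rows are the $k$ blocks of variables. An instance is a tuple $f=(f_1,\dots,f_d)$ of real functions of $z$. Its gradients are stacked into $\nabla f(z)\in\mathbb R^{dk\times n}$. We fix $M\in\mathbb R^{k\times dk}$ with operator norm at most one, and look for the solution $z^*$ of

$$F(z):=M\nabla f(z)=0 .$$

Problem (1) has $k=2$, $d=1$ and $M=\operatorname{diag}(1,-1)$. Minimization has $k=d=1$. In a $k$-player game, $M$ selects the gradient of each loss in its owner's block. We treat $k$ and $d$ as constants, while $n$ is arbitrary.

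The Hessian of $f$ is a $d$-tuple $H$ of symmetric matrices, each a $k\times k$ array of $n\times n$ *blocks*. We stack the tuple into a $dkn\times kn$ matrix and put $J(H)=(M\otimes I_n)H$. Points and gradients carry the Frobenius norm, and Hessians carry the operator norm.

**Definition 1.** A *Hessian class* $\mathcal H$ consists of a closed set $\mathcal H_n$ of such tuples for each $n$, with the following properties.

1. $\mathcal H$ is closed under blockwise direct sums. It is also closed under compressions, which replace every block $X$ by $U^TXU$ for one matrix $U$ with $U^TU=I$.
2. For some $L,m>0$, every $H\in\mathcal H$ satisfies $\|H\|\le L$ and $\|J(H)v\|\ge m\|v\|$ for all $v$.
3. For some $H^0\in\mathcal H_1$ and $\delta>0$, every tuple within distance $\delta$ of $H^0\otimes I_n$ lies in $\mathcal H_n$.

The function class $\mathcal F$ consists of all $f$ with Lipschitz gradient whose Hessian lies in $\mathcal H$ almost everywhere. We put $\kappa=L/\min\{m,\delta\}$.

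Property 1 holds for any family of linear matrix inequalities in the blocks and the identity. For example, $\mathcal F(m_x,m_y,L_x,L_{xy},L_y)$ is given by

$$m_xI\preceq H_{xx}\preceq L_xI,\qquad m_yI\preceq -H_{yy}\preceq L_yI,\qquad \|H_{xy}\|\le L_{xy}.$$

It satisfies Definition 1 whenever $m_x<L_x$, $m_y<L_y$ and $L_{xy}>0$. Blocks of unequal dimension can be padded. Other admissible constraints bound the interaction relative to the curvature, or bound the difference between the Hessians of two functions.

Every $f\in\mathcal F$ has a unique solution (Fact 2 in Appendix A). We write $q$ for the tuple of quadratic forms with $\nabla q(z)=H^0z$.

Suppose that $\mathbb R^n=E_1\oplus\dots\oplus E_{T+1}$ is an orthogonal decomposition into *layers*. For a matrix $z$ with $n$ columns, $z_t$ denotes the projection of its rows onto $E_t$. Symbols such as $z_{\le t}$ have the corresponding meaning. We write $z\in V_t$ when $z=z_{\le t}$, so that $V_0=\{0\}$.

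**Definition 2.** An instance $f$ is a *zero-chain of length $T$* if, for some choice of layers,

$$z\in V_{t-1}\ \Longrightarrow\ \nabla f(z)\in V_t\qquad(t=1,\dots,T).$$

The *chain bound* $Z_T$ is the supremum of $\|z^*_{T+1}\|/\|z^*\|$ over such chains in $\mathcal F$ with $z^*\ne0$. The same supremum over quadratic chains is denoted $Z_T^{\rm quad}$.

A *$T$-round algorithm* submits $T$ batches of queries and then outputs a point $\hat z$. Each batch may depend on the earlier answers and on random bits. The gradient oracle returns $\nabla f(z)$. A *local oracle* is any oracle that gives the same answer for two instances that agree near the query point. It may, for instance, return function values and full Hessians. Errors are measured relative to $\|z^*\|$, the distance from the starting point $0$ to the solution.

## 3 Related Work

For $\mathcal F(m_x,m_y,L_x,L_{xy},L_y)$, upper bounds were developed in [4, 1, 5], and the order of the complexity was determined in [3]. Bilinear coupling was treated earlier in [6, 7, 8], and several blocks in [9]. Each of these works analyzes one family of classes.

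The zero-chain method goes back to Nemirovsky and Yudin [10] and to Nesterov [11], and was formalized in [12]. Chains that are locally flat in the undiscovered coordinates resist randomized algorithms after a random rotation [13, 12], and similar arguments apply to parallel algorithms [14, 15]. The last step of our lower bound is this argument. The new step is that every chain can be made flat without leaving its class.

The closest work is that of Drori and Taylor [16]. For convex minimization classes with interpolation conditions, they turn dual multipliers of orthogonality relations into the step sizes of a method. We borrow this idea. Their method inherits the guarantee of a greedy subspace search, and matching lower bounds have then been constructed class by class [17, 18, 19]. We instead dualize the set of all zero-chains. This needs no interpolation conditions, and the matching lower bound comes with it. The result is analogous to the tightness of the adversary bound for quantum queries [20].

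For quadratics, Wang and Li [1] built on the Hermitian and skew-Hermitian splitting of Bai, Golub and Ng [21]. Our convergence proof shares with it the use of a unitary Cayley transform. Ellipses are classical in Chebyshev acceleration [22, 23], and inscribed ellipses describe extremal functions of convex bodies [24]. Complex momentum appears in [25], and convex synthesis of stationary methods in [26]. Property 1 of Definition 1 is matrix convexity [27]. Our randomized lower bound for quadratics is a form of the block Krylov reduction of [28, 29].

## 4 Exact Round Complexity in General Cases

Multiplying $f$ by a constant changes neither $\kappa$ nor $Z_T$. In Sections 4.1 and 4.2, and in Appendices A–D, we therefore take $L=1$.

### 4.1 Testing for a Zero-Chain

A *configuration* is an instance $f\in\mathcal F$ together with points $w_1,\dots,w_{T+1}$ whose sum is $z^*$. Stack these points into $W\in\mathbb R^{p\times n}$, where $p=k(T+1)$.

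A *test* is a function of the configuration of the form $\langle w_t,Y\rangle$, where $2\le t\le T+1$ and $Y$ is one of

$$\text{(a) } Aw_s\ \ (s<t),\qquad \text{(b) } AF(0),\qquad \text{(c) } B\,\frac{\nabla f(CW)-\nabla f(C'W)}{\|C-C'\|}.$$

Here $A\in\mathbb R^{k\times k}$ and $B\in\mathbb R^{k\times dk}$ have Frobenius norm at most one. The matrices $C\neq C'$ lie in $\mathbb R^{k\times p}$ and vanish outside their first $k(t-2)$ columns. Thus $CW$ and $C'W$ involve only $w_1,\dots,w_{t-2}$.

If $f$ is a zero-chain and $w_t=z_t^*$, every test vanishes. The key lemma is a quantitative converse, proved by repairing an approximate chain into an exact one.

**Lemma 1.** *There is $c=c(k,d)>0$ with the following property. Let $0<\epsilon\le1$ and $v=c\,\epsilon^4\kappa^{-4}T^{-6}$. If a configuration has $\sum_t\|w_t\|^2=1$ and all its tests are at most $v$, then $\|w_{T+1}\|^2\le Z_T^2+\epsilon$.*

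### 4.2 From Tests to an Algorithm

Tests add up under direct sums, so their values form a convex set. The minimax theorem then gives one distribution over tests that works for all configurations at once. This yields an inequality of the form

$$\|w_{T+1}\|^2\le (Z_T^2+\epsilon)\|z^*\|^2+\sum_{t=2}^{T+1}\langle w_t,y_t\rangle .$$

The vector $y_t$ is affine in $w_{t-1}$, and it uses gradients only at points built from $w_1,\dots,w_{t-2}$. An algorithm can therefore choose $w_{t-1}$ so that $y_t=0$. If it outputs $w_1+\dots+w_T$, its error is $w_{T+1}$. Sampling the tests keeps the batches small.

> **Algorithm 1: Dual Chain Method**
>
> **Require:** matrices $A_{ts},A_t$ and finitely supported distributions $\mu_t$, depending only on $\mathcal H,M,T,\epsilon$; a sample size $Q$.
>
> 1. Query the point $0$ and set $w_1=A_1F(0)$.
> 2. For $t=2,\dots,T$, let $W$ be the stack of $w_1,\dots,w_{t-1}$. Draw $Q$ independent triples $(B_j,C_j,C_j')$ from $\mu_t$, and set
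> $$w_t=A_tF(0)+\sum_{s<t}A_{ts}w_s+\frac1Q\sum_{j=1}^Q B_j\big(\nabla f(C_jW)-\nabla f(C'_jW)\big).$$
> 3. Return $\hat z=w_1+\dots+w_T$.

**Theorem 1.** *For every Hessian class, every $T\ge1$ and every $\epsilon\in(0,1]$, the parameters of Algorithm 1 can be chosen with $Q=O(\kappa^8T^{13}\epsilon^{-10})$ so that, in every dimension and for every $f\in\mathcal F$,*

$$\mathbb E\|\hat z-z^*\|^2\le (Z_T^2+\epsilon)\|z^*\|^2 .$$

Lemma 1 and Theorem 1 are proved in Appendix B. We have not optimized the exponents. The theorem concerns oracle calls, and it does not bound the offline work of finding the parameters.

### 4.3 The Matching Lower Bound

A zero-chain need not resist a randomized algorithm. A random query has tiny components in the undiscovered layers, and an exact answer can expose those layers. We remove this leak by a small deformation of the chain.

**Theorem 2.** *For every Hessian class, every $T\ge 1$ and every $\epsilon>0$, there is $c>0$ such that the following holds for all large $n$. There is a distribution on $\mathcal F$ on which every randomized $T$-round algorithm, making at most $e^{cn}$ queries per round to a local oracle, satisfies*

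$$\|\hat z-z^*\|\ge (Z_T-\epsilon)\|z^*\|$$

*with probability at least $1-\epsilon$.*

The proof is in Appendix C.

### 4.4 Implications of Theorems 1 and 2

**Corollary 1.** *Consider randomized $T$-round algorithms with $e^{o(n)}$ queries per round. The infimum of their root-mean-square relative error, in the worst case over $\mathcal F$ and over all dimensions, equals $Z_T$. This holds for the gradient oracle and for every local oracle that includes the gradient.*

So in any class, a lower bound on rounds that is true can be proved by a zero-chain. The chain can be taken with layers of dimension at most $k$: restrict it to the span of the rows of $z_1^*,\dots,z^*_{T+1}$. Moreover, line searches, adaptive step sizes and exact Newton steps do not improve the worst-case error after $T$ rounds.

In the other direction, an upper bound can now be proved without designing an algorithm. As an illustration, suppose that $F$ is $m$-strongly monotone throughout the class. Every zero-chain then satisfies, for $1\le t\le T$,

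$$m\|z^*_{>t}\|^2\le-\langle F(z^*_{\le t}),z^*_{>t}\rangle=-\langle F(z^*_{\le t})-F(z^*_{\le t-1}),z^*_{t+1}\rangle\le L\|z^*_t\|\|z^*_{t+1}\| .$$

Summing over $t$ gives $Z_T^2\le L/(mT)$. This recovers the $O(L/m)$ rounds that ExtraGradient needs to halve the distance.

## 5 Exact Rates in Quadratic Cases

In this section $\nabla f$ is affine, so $F(z)=J(H)z-b$ for some $H\in\mathcal H$. Once $\nabla f(0)$ is known, $k^2$ gradient evaluations give the products of all blocks of $H$ with all rows of a point. To obtain them, place one row in one position, set the other positions to zero, and subtract $\nabla f(0)$ from the answer.

**Theorem 3.** *Let $T\ge1$ and $\epsilon>0$. A deterministic $T$-round algorithm with $k^2$ gradients per round has relative error at most $Z_T^{\rm quad}+\epsilon$ on all quadratics in $\mathcal F$. Conversely, every randomized $T$-round gradient algorithm whose batch size is bounded independently of $n$ has expected relative error at least $Z_T^{\rm quad}-\epsilon$ on some quadratic in $\mathcal F$.*

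Quadratic chains therefore determine the sequential gradient complexity of quadratics up to the factor $k^2$. The proof is in Appendix D.

### 5.1 Ellipses and Splittings

Call a tuple of complex Hermitian matrices *admissible* if its real form lies in $\mathcal H$. The real form replaces each block $X'+iX''$ by $\left(\begin{smallmatrix}X'&-X''\\X''&X'\end{smallmatrix}\right)$. An *ellipse* is a function

$$H(\zeta)=\zeta^{-1}H_{-1}+H_0+\zeta H_1$$

that is admissible whenever $|\zeta|=1$. Define

$$\rho=\sup\{r\in(0,1): J(H(r))\text{ is singular for some ellipse}\},$$

with $\rho=0$ if there is no such $r$. Ellipses give periodic zero-chains. Their dual objects are the following. We let a $k\times k$ matrix stand also for its Kronecker product with $I_n$.

**Definition 3.** An *$r$-splitting* is a pair of identities

$$\Lambda J(H)=\Omega+\sum_j\frac{1+\beta_j}{1-\beta_j}P_j(H),\qquad \sum_jP_j(H)=R, \tag{2}$$

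valid for all $H\in\mathcal H$. Here $\Lambda$, $\Omega=-\Omega^T$ and $R\succ0$ are real $k\times k$ matrices, and $|\beta_j|=r$. Each $P_j(H)$ is Hermitian positive semidefinite, and its blocks are fixed complex linear combinations of $I_n$ and the blocks of $H$. The finite list of pairs $(\beta_j,P_j)$ is invariant under complex conjugation.

The algorithm gives each semidefinite piece its own momentum.

> **Algorithm 2: Split Momentum**
>
> **Require:** an $r$-splitting.
>
> 1. Set $b=-F(0)$, $D=R+\Omega$, $u_j^1=0$ and $z^1=D^{-1}\Lambda b$.
> 2. For $t=1,\dots,T-1$, set
> $$u_j^{t+1}=\beta_j\big(u_j^t+2P_j(H)z^t\big),\qquad z^{t+1}=D^{-1}\Big(\Lambda b-\sum_ju_j^{t+1}\Big).$$

The iterates $z^t$ are real, and each round uses at most $k^2$ gradients.

**Theorem 4.** *We have $\rho<1$, and $Z_T^{\rm quad}\ge\rho^T$ for all $T$. For every $r\in(\rho,1)$ there is an $r$-splitting whose number of terms is bounded in terms of $k$ and $d$. For any $r$-splitting with $0<r<1$, Algorithm 2 satisfies*

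$$\|z^T-z^*\|\le \frac{2\|D^{-1}\|\|R\|}{1-r}\,r^T\|z^*\| .$$

The proof is in Appendix E.

### 5.2 A Square Law for General Functions

The result of [3] shows that the optimal method for quadratics cannot keep its rate on general functions. The splitting behind that method still controls them.

**Theorem 5.** *For every $r\in(\rho,1)$ there are real $k\times k$ matrices $\Theta$ and $R\succ0$ such that, for every $f\in\mathcal F$ and every $z$, the step $z^+=z-\Theta F(z)$ satisfies*

$$\|R^{1/2}(z^+-z^*)\|\le\frac{2r}{1+r^2}\,\|R^{1/2}(z-z^*)\| .$$

To compare oracle models, define the optimal rate of a model as the infimum of those $r$ for which root-mean-square relative error $O(r^T)$ is achievable, uniformly in $n$. Write this rate as $\frac{N-1}{N+1}$, so that roughly $\frac N2\ln(1/\epsilon)$ rounds are needed. Let $N_{\rm quad}$ and $N_{\rm par}$ refer to quadratics and to all of $\mathcal F$, with batch sizes independent of $n$. Let $N_{\rm seq}$ refer to all of $\mathcal F$, with one gradient per round.

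**Corollary 2.** *For every Hessian class,*

$$\frac{1+\rho}{1-\rho}=N_{\rm quad}\le N_{\rm par}\le N_{\rm seq}\le N_{\rm quad}^2 .$$

Theorem 5 is sharp. For minimization with condition number $L/m$ it turns the heavy-ball rate into the exact rate $\frac{L-m}{L+m}$ of gradient descent. The exponent $2$ in Corollary 2 cannot be lowered below $3/2$. Indeed, for $\kappa_x=\kappa_y=\kappa_{xy}^2$, the results of [3] give $N_{\rm seq}=\Theta(\kappa_x^{3/4})$, while $N_{\rm quad}=\Theta(\kappa_x^{1/2})$.

For the class of [1], the quantities above are explicit.

**Corollary 3.** *For $\mathcal F(m_x,m_y,L_x,L_{xy},L_y)$, put $\Sigma=\kappa_x+\kappa_y+4\kappa_{xy}^2$. Then*

$$N_{\rm quad}^2=\tfrac12\Big(\Sigma+\sqrt{\Sigma^2-4\kappa_x\kappa_y}\Big),$$

*and Algorithm 2 attains the rate $\rho$ with the four momenta $\pm\rho,\pm i\rho$.*

Simultaneous gradient descent-ascent is known to need $\Theta(\Sigma\ln(1/\epsilon))$ steps on this class [30], and $\Sigma$ has the order of the square of the coefficient in [2]. Theorem 5 shows that such a square bounds the complexity in every class. The proofs for this subsection are in Appendix F.

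## 6 Conclusion

For problems specified by convex Hessian constraints, the best zero-chain gives the exact round complexity, and its dual is an algorithm. The quadratic members of a class determine its sequential rate up to a square.

Two questions remain. We do not know whether $N_{\rm seq}=O(N_{\rm par})$ in every class, which would make zero-chains complete for sequential rates as well. We also do not know the best exponent in Corollary 2, which lies between $3/2$ and $2$.

## Broader Impact

These are mathematical results about oracle models, and we see no direct societal effect.

## References

[1] Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. NeurIPS, 2020.

[2] J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program., 2022.

[3] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

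[4] T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.

[5] D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. NeurIPS, 2022.

[6] D. Kovalev, A. Gasnikov, P. Richtárik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. NeurIPS, 2022.

[7] K. Thekumparampil, N. He, S. Oh. Lifted primal-dual method for bilinearly coupled smooth minimax optimization. AISTATS, 2022.

[8] Y. Jin, A. Sidford, K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. COLT, 2022.

[9] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656.

[10] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

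[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[13] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[15] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. COLT, 2019.

[16] Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. Math. Program., 2020.

[17] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. J. Complexity, 2022.

[18] A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. Math. Program., 2023.

[19] Y. Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360.

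[20] B. Reichardt. Reflections for quantum query algorithms. SODA, 2011.

[21] Z.-Z. Bai, G. Golub, M. Ng. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. SIAM J. Matrix Anal. Appl., 2003.

[22] T. Manteuffel. The Tchebychev iteration for nonsymmetric linear systems. Numer. Math., 1977.

[23] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.

[24] D. Burns, N. Levenberg, S. Ma'u. Pluripotential theory for convex bodies in $\mathbb R^N$. Math. Z., 2005.

[25] J. Lorraine, D. Acuna, P. Vicol, D. Duvenaud. Complex momentum for optimization in games. AISTATS, 2022.

[26] C. Scherer, C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. SIAM J. Control Optim., 2021.

[27] E. Effros, S. Winkler. Matrix convexity: operator analogues of the bipolar and Hahn–Banach theorems. J. Funct. Anal., 1997.

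[28] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. J. ACM, 2024.

[29] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[30] J. Lee, H. Cho, C. Yun. Fundamental benefit of alternating updates in minimax optimization. ICML, 2024.

[31] K. Fan. Minimax theorems. Proc. Natl. Acad. Sci. USA, 1953.

## A Some Useful Properties

**Fact 1.** *The class $\mathcal F$ is closed under the following operations:*

- *convex combinations, addition of affine functions, and locally uniform limits;*
- *rescalings $\lambda^2f(z/\lambda)$ and direct sums $f(z)+f'(z')$;*
- *restrictions $z\mapsto f(zU^T)$, where $U^TU=I$.*

*Moreover, let $0<\theta\le 1$. If $g$ has a locally Lipschitz gradient and its Hessian is almost everywhere within $\theta\delta$ of $\mathcal H$, then $(1-\theta)g+\theta q\in\mathcal F$.*

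*Proof.* A convex combination of two tuples is a compression of their direct sum, so $\mathcal H_n$ is compact and convex. Hence a continuous $f$ lies in $\mathcal F$ exactly when all its mollifications have Hessians in $\mathcal H$ everywhere. This gives closure under limits. The other operations are immediate for smooth $f$, and they pass to the limit.

For the last claim, let $H\in\mathcal H$ and $\|E\|\le\theta\delta$. Then

$$(1-\theta)(H+E)+\theta H^0\otimes I=(1-\theta)H+\theta\big(H^0\otimes I+\tfrac{1-\theta}{\theta}E\big)\in\mathcal H .\qquad\square$$

**Fact 2.** *For $f\in\mathcal F$ and any $z,z'$, there is $\bar H\in\mathcal H$ with $\nabla f(z)-\nabla f(z')=\bar H(z-z')$. The solution $z^*$ exists, is unique, and satisfies $\|z-z^*\|\le\|F(z)\|/m$.*

*Proof.* Average the Hessian of a mollification over the segment, and pass to a convergent subsequence. It follows that $\|F(z)-F(z')\|\ge m\|z-z'\|$. So $F$ is injective with closed range. Its range is open by invariance of domain, and hence $F$ is onto. $\square$

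The next fact is a Whitney-type extension.

**Fact 3.** *Let $g:\mathbb R^N\to\mathbb R$ be $\lambda$-Lipschitz, and let $\xi$ be standard Gaussian. The function $h(a,s)=s\,\mathbb E g(a+s\xi)$ on $\mathbb R^N\times\mathbb R$ has a $2(N+1)\lambda$-Lipschitz gradient, with*

$$\nabla_ah(a,0)=0,\qquad \partial_sh(a,0)=g(a).$$

*Proof.* For $s\neq0$, differentiating the Gaussian density gives

$$\nabla h(a,s)=\mathbb E\big[g(a+s\xi)\Psi\big],\qquad \Psi=(\xi,\ 1+\|\xi\|^2-N).$$

The right side is continuous, so the formula also holds at $s=0$, where it gives the stated values. We have $\mathbb E\|\Psi\|^2=3N+1$, and $g(a+s\xi)$ is $\lambda\sqrt{1+\|\xi\|^2}$-Lipschitz in $(a,s)$. The Cauchy–Schwarz inequality finishes the proof. $\square$

We also use the classical logarithmic cutoff. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Fact 4.** *For $c>0$ and $\theta\in(0,1)$, there is $\ell=\ell(c,\theta,\delta)$ with the following property. Let $r(z)$ be the distance from $z$ to a linear subspace, let $a>0$, and put $\chi(z)=\chi_0(\ell^{-1}\ln(r(z)/a))$. Suppose that $f^{\rm in},f^{\rm out}\in\mathcal F$, and that $\Delta=f^{\rm out}-f^{\rm in}$ satisfies $\|\Delta\|\le cr^2$ and $\|\nabla\Delta\|\le cr$ wherever $r\ge a$. Then*

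$$(1-\theta)(f^{\rm in}+\chi\Delta)+\theta q\in\mathcal F .$$

*Proof.* For $\ell\ge1$ we have $\|\nabla\chi\|=O(1/(\ell r))$ and $\|\nabla^2\chi\|=O(1/(\ell r^2))$, with absolute constants. So the Hessian of $f^{\rm in}+\chi\Delta$ is within $O(c/\ell)$ of $(1-\chi)\nabla^2f^{\rm in}+\chi\nabla^2f^{\rm out}\in\mathcal H$. Take $\ell$ large and apply Fact 1. $\square$

## B Proof of Theorem 1

### B.1 Proof of Lemma 1

Put $\eta=\sqrt v=\sqrt c\,\epsilon^2\kappa^{-2}T^{-3}$. The implied constants below depend only on $k$ and $d$.

**Making the layers orthogonal.** Let $\Gamma=WW^T$, viewed as an array of $k\times k$ blocks, and let $\Gamma^{\rm off}$ be its off-diagonal part. Tests of type (a) bound each off-diagonal block by $v$. So $\Gamma^{\rm off}$ has operator norm at most $Tv\le\eta$. The block-diagonal matrix $G=\Gamma-\Gamma^{\rm off}+\eta I$ therefore satisfies

$$G\succeq\eta I,\qquad 0\preceq G-\Gamma\preceq2\eta I.$$

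Set $X=G^{-1/2}W$ and $X'=G^{-1/2}(G-\Gamma)^{1/2}$. Then $XX^T+X'X'^T=I_p$. By Fact 1, the function

$$\tilde f(z)=f(zX)+q(zX'),\qquad z\in\mathbb R^{k\times p},$$

belongs to $\mathcal F$. Its gradient is

$$\nabla\tilde f(z)=\nabla f(zG^{-1/2}W)\,W^TG^{-1/2}+H^0z\,G^{-1/2}(\eta I-\Gamma^{\rm off})G^{-1/2}. \tag{3}$$

Take as layers the $T+1$ consecutive groups of $k$ columns. The point $\tilde z=[I_k\ \cdots\ I_k]\,G^{1/2}$ satisfies $\tilde zX=\sum_tw_t=z^*$ and $\|\tilde zX'\|\le\sqrt{2p\eta}$. Consequently,

$$\|M\nabla\tilde f(\tilde z)\|\le\sqrt{2p\eta},\qquad \|\tilde z\|^2=1+p\eta,\qquad \|\tilde z_{T+1}\|\ge\|w_{T+1}\|. \tag{4}$$

**Bounding the leaks.** For $2\le t\le T+1$, let $g_t$ be the restriction of $(\nabla\tilde f)_t$ to $V_{t-2}$. A function is a zero-chain exactly when all these restrictions vanish.

Multiplication by $G^{-1/2}$ preserves the layers and has norm at most $\eta^{-1/2}$. By the tests of type (c), the first term of (3) contributes at most $v/\eta$ to the Lipschitz constant of $g_t$. In the second term only $\Gamma^{\rm off}$ contributes, by at most $Tv/\eta$. Together with the tests of type (b), this gives

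$$\operatorname{Lip}(g_t)\le(T+1)\eta,\qquad \|Mg_t(0)\|\le v/\sqrt\eta\le\eta .$$

**Removing the leaks.** Each entry of $g_t$ is the derivative of one component of $\tilde f$ in one scalar coordinate $s$ of layer $t$. Apply Fact 3 to that entry, with $a=z_{\le t-2}$, and put the resulting function in the same component. Summing over the entries gives a tuple $h^t$ that depends only on $z_{\le t-2}$ and $z_t$.

On $V_{t-2}$ we have $(\nabla h^t)_t=g_t$. For $t'\ne t$, we claim that $(\nabla h^t)_{t'}=0$ on $V_{t'-2}$. If $t'>t$, then $h^t$ does not depend on layer $t'$. If $t'<t$, then $z_t=0$ on $V_{t'-2}$, and the claim follows from Fact 3.

So with $h=\sum_th^t$, the function $\tilde f-h$ is a zero-chain. Furthermore,

$$\operatorname{Lip}(\nabla h)=O(T^3\eta),\qquad \|M\nabla h(0)\|\le T\eta .$$

Choose $\theta=O(\kappa T^3\eta)$ with $\operatorname{Lip}(\nabla h)\le\theta\delta$. For small $c$ we have $\theta<1$. By Fact 1,

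$$f'=(1-\theta)(\tilde f-h)+\theta q$$

lies in $\mathcal F$. It is a zero-chain, because $\nabla q$ preserves the layers.

**Comparing the solutions.** Let $z'$ be the solution of $f'$. By (4) and Fact 2,

$$\|z'-\tilde z\|\le\kappa\|M\nabla f'(\tilde z)\|=O\big(\kappa\sqrt{T\eta}+\kappa^2T^3\eta\big)=O(c^{1/4}\epsilon).$$

Since $\|z'_{T+1}\|\le Z_T\|z'\|$ and $Z_T\le1$, we obtain

$$\|w_{T+1}\|\le Z_T\sqrt{1+p\eta}+2\|z'-\tilde z\|\le Z_T+O(c^{1/4}\epsilon).$$

A sufficiently small $c$ proves the lemma. $\square$

### B.2 One Inequality for All Configurations

The *profile* of a configuration lists $\|w_{T+1}\|^2$ and the values of all tests. Let $\mathcal D$ be the set of profiles of configurations with $\sum_t\|w_t\|^2=1$, in the product topology.

The set $\mathcal D$ is convex. Indeed, rescaling a configuration by $\lambda$ multiplies its profile and $\sum_t\|w_t\|^2$ by $\lambda^2$, and both quantities add under direct sums.

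The set $\mathcal D$ is also compact. A profile is unchanged if we restrict $f$ to the row space of $W$ and then pad with $q$ to dimension $n=p$. It is also unchanged if we subtract an affine function to make $f(z^*)=0$ and $\nabla f(z^*)=0$. The reason is that this subtraction changes neither $F$ nor differences of gradients. By the Arzelà–Ascoli theorem and Fact 1, the normalized pairs $(f,W)$ form a compact set, where functions and gradients converge locally uniformly. The profile is continuous on this set.

For each profile in $\mathcal D$, some test $\psi$ satisfies

$$\|w_{T+1}\|^2-\psi/v\le Z_T^2+\epsilon .$$

If all tests are at most $v$, the zero test works by Lemma 1. Otherwise any test exceeding $v$ works.

We now use the minimax theorem in the following form [31]. Let $\Phi$ be affine in each of two arguments that range over convex sets. If the first set is compact and $\Phi$ is continuous in the first argument, then $\max\inf\Phi=\inf\max\Phi$, with the maximum over the first set.

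Apply this to $\mathcal D$ and the finitely supported distributions on tests. It gives one such distribution $\mu$ for which, by homogeneity, every configuration satisfies

$$\|w_{T+1}\|^2\le(Z_T^2+2\epsilon)\,\sigma+v^{-1}\,\mathbb E_{\psi\sim\mu}\psi,\qquad \sigma:=\sum_{t=1}^{T+1}\|w_t\|^2 .$$

Add $3\epsilon\sigma$ to both sides. On the right, substitute $\sigma=\|z^*\|^2-2\sum_{s<t}\langle w_t,w_s\rangle$. Then group the terms by the index $t$ of their first factor. The right side becomes $(Z_T^2+5\epsilon)\|z^*\|^2+\sum_{t\ge2}\langle w_t,y_t\rangle$, where

$$y_t=\sum_{s<t}\tilde A_{ts}w_s+\tilde A_tF(0)+v^{-1}\,\mathbb E_{\psi\sim\mu}Y_{t,\psi}. \tag{5}$$

Here $Y_{t,\psi}$ is the vector $Y$ of the test $\psi$ if $\psi$ has type (c) and index $t$, and is zero otherwise.

Finally, add to each $\tilde A_{t,t-1}$ a multiple of $I_k$, of size at most $\epsilon$, that makes it invertible. This changes the right side by at most $\epsilon\sigma$. Every configuration thus satisfies

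$$\|w_{T+1}\|^2+2\epsilon\sigma\le(Z_T^2+5\epsilon)\|z^*\|^2+\sum_{t=2}^{T+1}\langle w_t,y_t\rangle. \tag{6}$$

### B.3 Sampling

Let $\hat y_t$ be (5) with the expectation replaced by an average of $Q$ fresh samples. In round $t-1$, solve $\hat y_t=0$ for $w_{t-1}$. This is possible because $\tilde A_{t,t-1}$ is invertible and the query points depend only on $w_1,\dots,w_{t-2}$. The resulting method has the form of Algorithm 1 and uses $T$ rounds.

For the analysis, put $w_{T+1}=z^*-\hat z$. Every run then produces a configuration, so (6) applies to it. Since $L=1$, we have $\|Y_{t,\psi}\|^2\le\sum_{s\le t-2}\|w_s\|^2$. The samples in $\hat y_t$ are independent of $w_1,\dots,w_{t-2}$, and so

$$\mathbb E\|y_t\|^2=\mathbb E\|y_t-\hat y_t\|^2\le\frac{\mathbb E\sigma}{Qv^2}.$$

All expectations are finite, because the sample space is finite. Using $\langle w_t,y_t\rangle\le\epsilon\|w_t\|^2+\|y_t\|^2/(4\epsilon)$ in (6) gives

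$$\mathbb E\|\hat z-z^*\|^2+\epsilon\,\mathbb E\sigma\le(Z_T^2+5\epsilon)\|z^*\|^2+\frac{T}{4\epsilon Qv^2}\,\mathbb E\sigma .$$

Take $Q=\lceil T/(4\epsilon^2v^2)\rceil=O(\kappa^8T^{13}\epsilon^{-10})$, and replace $\epsilon$ by $\epsilon/5$. $\square$

## C Proof of Theorem 2

Choose a zero-chain $f\in\mathcal F$ on $\mathbb R^{k\times p}$, for some $p$, whose solution $\bar z$ has $\|\bar z\|=1$ and $\|\bar z_{T+1}\|\ge Z_T-\epsilon/2$. We may assume that the layers are groups of columns and that $f(0)=0$. Let $\theta>0$ be small.

**Flattening the chain.** Say that $f$ is *flat at level $t$* if, for some $a_t>0$,

$$\|z_{\ge t}\|<a_t\ \Longrightarrow\ (f-q)(z)=(f-q)(z_{\le t}).$$

We make $f$ flat at levels $t=1,\dots,T$, in this order. At step $t$, put

$$f^{\rm out}=f,\qquad f^{\rm in}(z)=f(z_{\le t})+q(z_{>t}),\qquad r(z)=\|z_{\ge t}\|.$$

Both functions are zero-chains in $\mathcal F$. By the chain property, their difference $\Delta$ vanishes on $V_{t-1}$ together with its gradient. Since $\nabla\Delta$ is $2$-Lipschitz, we have $\|\nabla\Delta\|\le2r$ and $\|\Delta\|\le r^2$. Replace $f$ by the function from Fact 4, with $a=a_t=\theta e^{-\ell}$. The new function has four properties.

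- *It is a zero-chain.* The rows of $\nabla\chi(z)$ are multiples of the rows of $z_{\ge t}$, so they lie in the layers already occupied by $z$.
- *It is flat at level $t$.* We have $\chi=0$ where $r<a_t$, and $(f^{\rm in}-q)(z)=(f-q)(z_{\le t})$.
- *It stays flat at each level $s<t$.* If $\|z_{\ge s}\|<a_s$, then $(f-q)(z)$ and $(f-q)(z_{\le t})$ both equal $(f-q)(z_{\le s})$. So $\Delta=0$ on that set.
- *Its gradient at $\bar z$ has moved by $O(\theta)$.* The gluing changes nothing where $r\ge\theta$, and it changes the gradient by $O(r)$ elsewhere. Mixing with $q$ contributes another $O(\theta)$.

The implied constants may depend on the original chain, but not on $\theta$.

**Embedding the chain.** Let $h=f-q$ after all $T$ steps, so that $h(0)=0$. Let $U\in\mathbb R^{n\times p}$ be a uniformly random matrix with orthonormal columns. Apply Fact 4 once more, with $f^{\rm in}(z)=q(z)+h(zU)$, $f^{\rm out}=q$, $r(z)=\|z\|$ and $a=2$. This gives

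$$f_U(z)=q(z)+(1-\theta)(1-\chi(z))\,h(zU)\in\mathcal F .$$

The function $f_U$ equals $q$ outside a ball whose radius $R_0$ does not depend on $n$. By Fact 2, its solution is within $O(\theta)$ of $\bar zU^T$.

**Hiding the layers.** Fix the random bits of the algorithm. Consider a simulated run in which round $t$ is answered from the function obtained by replacing $h(zU)$ with $h((zU)_{\le t})$ in $f_U$. In this run, the queries of round $t$ depend only on the columns $U_{<t}$ of the first $t-1$ layers. The output depends only on $U_{\le T}$.

Given $U_{<t}$, each remaining column of $U$ is uniform on the unit sphere of a subspace of dimension at least $n-p$. By concentration on the sphere, a query $z$ of round $t$ with $\|z\|\le R_0$ satisfies $\|(zU)_{\ge t}\|<a_t$, except with probability $e^{-\Omega(n)}$. In that case flatness shows that the simulated function agrees with $f_U$ near $z$. They also agree near any $z$ with $\|z\|>R_0$. For small $c$, a union bound over $Te^{cn}$ queries shows that the real run equals the simulated run with probability $1-o(1)$.

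If the simulated output has $\|\hat z\|>2$, its distance to $\bar zU^T$ exceeds $1$. Otherwise $\|(\hat zU)_{T+1}\|=o(1)$ with probability $1-o(1)$. In both cases

$$\|\hat z-\bar zU^T\|\ge\|\bar z_{T+1}\|-o(1).$$

Choosing first $\theta$ small and then $n$ large proves the theorem. $\square$

## D Proof of Theorem 3

**Upper bound.** Repeat Appendices B.1 and B.2 with quadratic instances only. The operations in Fact 1 preserve quadratics. The leaks $g_t$ are now affine, so the corrections from Fact 3 have the form $s\,g(a)$ and are quadratic too. We obtain (6) with $Z_T^{\rm quad}$ in place of $Z_T$.

The rows of every vector of type (c) are fixed linear combinations of products of blocks of $H$ with rows of $w_1,\dots,w_{t-2}$. These products cost $k^2$ new gradients per round. So the expectation in (5) can be computed exactly, and the algorithm can enforce $y_t=0$. Inequality (6) gives the claim.

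**Lower bound.** Take a quadratic zero-chain $f$ in dimension $p$, with solution $\bar z$, and put $\mathcal E_t=E_1\oplus\dots\oplus E_t$. The rows of $\nabla f(0)$ lie in $\mathcal E_1$. For $t\le T$, each block of the Hessian maps $\mathcal E_{t-1}$ into $\mathcal E_t$.

Form the direct sum of $f$ with $\ell-1$ copies of its homogeneous quadratic part. The rows now live in $\mathbb R^p\otimes\mathbb R^\ell$, and the solution is $\bar z\otimes e_1$. Present this instance to the algorithm through a Haar-random orthogonal map $U$, from the algorithm's space to $\mathbb R^p\otimes\mathbb R^\ell$.

Let $Q$ bound the total number of rows in the queries and the output. Draw standard Gaussian vectors $\xi_1,\dots,\xi_Q\in\mathbb R^p\otimes\mathbb R^\ell$ in advance. We reveal $U$ only on the span $\mathcal Z$ of the rows queried or returned so far. Given what has been revealed, $U$ is uniform among all orthogonal extensions.

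When a query row or an output row leaves $\mathcal Z$, its new unit direction must be sent to a uniform unit vector orthogonal to $U\mathcal Z$. We generate that vector by projecting and normalizing the next unused $\xi_j$. New directions in the answers are pulled back by independent uniform choices. Thus $U\mathcal Z$ is always spanned by the Gaussian vectors used so far and the rows of the unrotated answers.

View each $\xi_j$ as a $p\times\ell$ matrix, and let $\mathcal R\subset\mathbb R^\ell$ be the span of all their rows. Put

$$\mathcal Y_t=\mathcal E_t\otimes\mathbb R^\ell+\mathbb R^p\otimes\mathcal R .$$

Each $\xi_j$ lies in $\mathcal Y_0$. A query with rows in $\mathcal Y_{t-1}$ has an answer with rows in $\mathcal Y_t$. By induction, the rotated output has its rows in $\mathcal Y_T$. Its error is therefore at least $\|\bar z_{T+1}\|\operatorname{dist}(e_1,\mathcal R)$.

The subspace $\mathcal R$ is rotation invariant in law and has dimension at most $pQ$. Hence

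$$\mathbb E\operatorname{dist}(e_1,\mathcal R)\ge\mathbb E\operatorname{dist}(e_1,\mathcal R)^2\ge1-pQ/\ell .$$

Let $\ell\to\infty$ and take the supremum over $f$. $\square$

## E Proof of Theorem 4

The admissible tuples contain $\mathcal H$ and obey the bounds in Definition 1. They are closed under direct sums and complex compressions, because the real form of an isometry is an isometry.

The coefficients of an ellipse are Fourier coefficients, so their norms are at most $L$. If $J(H(r))$ is singular, then $m\le\|H(1)-H(r)\|\le L(1/r-r)$. This proves $\rho<1$.

### E.1 Ellipses Give Chains

Suppose that $J(H(r))v=0$ with $v\ne0$. On sequences $(z^{(s)})$ indexed by $s\in\mathbb Z/\ell\mathbb Z$, define

$$(\tilde Hz)^{(s)}=H_{-1}z^{(s-1)}+H_0z^{(s)}+H_1z^{(s+1)}.$$

The discrete Fourier transform turns $\tilde H$ into the direct sum of the tuples $H(\omega)$ with $\omega^\ell=1$. So $\tilde H$ is admissible.

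Let $z^*$ have entries $r^sv$ for $0\le s<\ell$. Then $b=J(\tilde H)z^*$ is supported on positions $0$ and $\ell-1$. The matrix $M$ has a right inverse $M^+$, since $J$ is invertible. Pass to real forms, and take the quadratic with $\nabla f(z)=\tilde Hz-M^+b$.

For $t\le T$, let layer $t$ consist of positions $t-1$ and $\ell-t$. Let layer $T+1$ contain the remaining positions. Then $f$ is a zero-chain with solution $z^*$. As $\ell\to\infty$, the ratio $\|z^*_{T+1}\|/\|z^*\|$ tends to $r^T$. Hence $Z_T^{\rm quad}\ge\rho^T$.

### E.2 Existence of a Splitting

Fix $r\in(\rho,1)$. Choose a real basis $(\sigma_\alpha)$ of the $d$-tuples of Hermitian $k\times k$ matrices. Every Hermitian tuple can be written uniquely as $H=\sum_\alpha\sigma_\alpha\otimes Y_\alpha$, with Hermitian $n\times n$ matrices $Y_\alpha$. Then $J(H)=\sum_\alpha M_\alpha\otimes Y_\alpha$, where $M_\alpha=M\sigma_\alpha$.

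A *pencil* is a function $P(H)=P_0\otimes I+\sum_\alpha P_\alpha\otimes Y_\alpha$ with Hermitian $k\times k$ coefficients. Call it *positive* if $P(H)\succ0$ for all admissible $H$. For $|\omega|=1$, put $a(\omega)=\frac{\omega+r}{\omega-r}$ and

$$\Phi_\omega(P)=\big((P_\alpha)_\alpha,\ (a(\omega)P_\alpha)_\alpha,\ \operatorname{Re}a(\omega)\,P_0\big).$$

This vector lies in a finite-dimensional real space. The first and last components of that space are Hermitian, and the middle ones are arbitrary complex matrices. Let $\mathcal Q$ be the convex hull of all $\Phi_\omega(P)$ with $P$ positive. We claim that $\mathcal Q$ meets the subspace

$$\mathcal S=\{(0,(\Lambda M_\alpha)_\alpha,0):\Lambda\in\mathbb C^{k\times k}\}.$$

Suppose that it does not. Then some nonzero linear functional vanishes on $\mathcal S$ and is nonnegative on $\mathcal Q$. Represent it, through the pairing $\operatorname{Re}\operatorname{tr}(AB)$, by matrices $((R_\alpha),(Q_\alpha),\Gamma)$ with $R_\alpha$ and $\Gamma$ Hermitian. Vanishing on $\mathcal S$ means

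$$\sum_\alpha M_\alpha Q_\alpha=0. \tag{7}$$

Divide the inequality for $\Phi_\omega(P)$ by $\operatorname{Re}a(\omega)>0$. It becomes

$$\operatorname{tr}(\Gamma P_0)+\sum_\alpha\operatorname{tr}(\Gamma_\alpha(\omega)P_\alpha)\ge0, \tag{8}$$

where

$$\Gamma_\alpha(\zeta)=\frac{2(1-r\zeta)(1-r/\zeta)R_\alpha+(1-r\zeta)(1+r/\zeta)Q_\alpha+(1+r\zeta)(1-r/\zeta)Q_\alpha^*}{2(1-r^2)} .$$

This is a Laurent polynomial of degree one, and $\Gamma_\alpha(r)=Q_\alpha$.

Consider the cone

$$\mathcal K=\{(VV^*,(VY_\alpha^TV^*)_\alpha): n\ge1,\ V\in\mathbb C^{k\times n},\ H\text{ admissible}\}.$$

It is convex by direct sums. It is closed because compression reduces to $n\le k$, where the admissible tuples form compact sets. Pairing such an element with a pencil gives $\langle P(H)V,V\rangle$. So the dual cone of $\mathcal K$ consists of the pencils that are semidefinite on all admissible tuples. These are limits of positive pencils, and so (8) holds for them. By the bipolar theorem, $(\Gamma,(\Gamma_\alpha(\omega))_\alpha)\in\mathcal K$ whenever $|\omega|=1$.

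If $\Gamma=0$, then every $\Gamma_\alpha$ vanishes identically. This forces $Q_\alpha=R_\alpha=0$, although the functional is nonzero. So $\Gamma=VV^*$ for some nonzero $V$ of full column rank.

Any other factor of $\Gamma$ has the form $VX$ with $XX^*=I$. After a compression, we can therefore write

$$\Gamma_\alpha(\omega)=VY_\alpha(\omega)^TV^*,$$

with this fixed $V$ and with an admissible tuple $H(\omega)=\sum_\alpha\sigma_\alpha\otimes Y_\alpha(\omega)$. Since $V$ has a left inverse, each $Y_\alpha$ is a Laurent polynomial of degree one. Thus $H(\zeta)$ is an ellipse, and the last identity extends to $\zeta=r$. Equation (7) now gives $\sum_\alpha M_\alpha VY_\alpha(r)^T=0$, that is, $J(H(r))V=0$. This contradicts $r>\rho$ and proves the claim.

By Carathéodory's theorem, a point of $\mathcal Q\cap\mathcal S$ is a sum $\sum_j\Phi_{\omega_j}(P_j)$ with positive pencils $P_j$, and with a number of terms bounded in terms of $k$ and $d$. Put $\beta_j=r/\omega_j$, so that $a(\omega_j)=\frac{1+\beta_j}{1-\beta_j}$. The first component says that $\sum_jP_j(H)$ is a constant matrix $R\succ0$. The other two give the first identity of (2), with the skew-Hermitian matrix $\Omega=-\sum_ja(\omega_j)P_{j,0}$.

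For real $H$, average these identities with their entrywise complex conjugates. This makes $\Lambda$, $\Omega$ and $R$ real, and it makes the list of terms invariant under conjugation.

### E.3 Convergence of Algorithm 2

Write $P_j=P_j(H)$. By (2), the vectors $z^*$ and $u_j^*=\frac{2\beta_j}{1-\beta_j}P_jz^*$ form a fixed point of the iteration. Let $\mathcal V$ be the vertical stack of the matrices $(2P_j)^{1/2}$. Then

$$\mathcal V^*\mathcal V=2R=D+D^* .$$

Expanding the product and using this identity shows that $\mathcal U=I-\mathcal VD^{-1}\mathcal V^*$ satisfies $\mathcal U^*\mathcal U=I$.

Define $e_j^1=-\frac{\beta_j}{1-\beta_j}(2P_j)^{1/2}z^*$ and $e^{t+1}=\operatorname{diag}(\beta_j)\,\mathcal Ue^t$. By induction,

$$u_j^t-u_j^*=(2P_j)^{1/2}e_j^t,\qquad z^t-z^*=-D^{-1}\mathcal V^*e^t .$$

Since $\|e^T\|=r^{T-1}\|e^1\|\le\frac{r^T}{1-r}\|\mathcal V\|\|z^*\|$ and $\|\mathcal V\|^2=2\|R\|$, the bound follows. $\square$

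## F Proofs of Theorem 5 and Its Corollaries

*Proof of Theorem 5.* Take an $r$-splitting. The numbers $\frac{1+\beta_j}{1-\beta_j}$ lie on the circle with center $c=\frac{1+r^2}{1-r^2}$ and radius $s=\frac{2r}{1-r^2}$. Write them as $c+s\tau_j$ with $|\tau_j|=1$. Then (2) reads

$$\Lambda J(H)=cR+\Omega+s\sum_j\tau_jP_j(H).$$

Set $\Theta=(cR+\Omega)^{-1}\Lambda$ and $\hat P_j=R^{-1/2}P_j(H)R^{-1/2}$. For every $H\in\mathcal H$,

$$R^{1/2}\big(I-\Theta J(H)\big)R^{-1/2}=-s\,\big(cI+R^{-1/2}\Omega R^{-1/2}\big)^{-1}\sum_j\tau_j\hat P_j .$$

The inverse has norm at most $1/c$, because $\Omega$ is skew-symmetric. The matrices $\hat P_j$ are semidefinite and sum to $I$, so $\|\sum_j\tau_j\hat P_j\|\le1$ by the Cauchy–Schwarz inequality. The left side therefore has norm at most $s/c=2r/(1+r^2)$.

By Fact 2, $z^+-z^*=(I-\Theta J(\bar H))(z-z^*)$ for some $\bar H\in\mathcal H$. This proves the theorem. $\square$

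*Proof of Corollary 2.* Theorems 3 and 4 show that the optimal rate for quadratics is $\rho$. The next two inequalities hold by inclusion of the models. For the last one, let $r\downarrow\rho$ in Theorem 5, and note that $\rho=\frac{N-1}{N+1}$ implies $\frac{2\rho}{1+\rho^2}=\frac{N^2-1}{N^2+1}$. $\square$

*Proof of Corollary 3.* Let $N$ be the claimed value, and put $r=\frac{N-1}{N+1}$. Then $N^2>\max\{\kappa_x,\kappa_y\}$ and

$$(N^2m_x-L_x)(N^2m_y-L_y)=4N^2L_{xy}^2. \tag{9}$$

For the lower bound, take the ellipse with $n=1$ and

$$H_{xx}(\zeta)=\frac{L_x+m_x}2-\frac{L_x-m_x}4(\zeta+\zeta^{-1}),\qquad H_{xy}(\zeta)=H_{yx}(\zeta)=L_{xy}\frac{\zeta-\zeta^{-1}}{2i}.$$

Define $-H_{yy}$ like $H_{xx}$, with $m_y$ and $L_y$. At $\zeta=r$ we have

$$H_{xx}=\frac{N^2m_x-L_x}{N^2-1},\qquad -H_{yy}=\frac{N^2m_y-L_y}{N^2-1},\qquad H_{xy}^2=-\frac{4N^2L_{xy}^2}{(N^2-1)^2}.$$

By (9), $\det H(r)=0$. Hence $\rho\ge r$.

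For the upper bound, let $G$ and $S$ be the symmetric and skew-symmetric parts of $J(H)$. Put $\mathbf m=\operatorname{diag}(m_x,m_y)$, $\mathbf L=\operatorname{diag}(L_x,L_y)$ and $E=(N^2\mathbf m-\mathbf L)/(2N)$. By (9), $E\pm iS\succeq0$. Assign the pieces

$$N(G-\mathbf m),\qquad N(\mathbf L-G),\qquad \tfrac{N^2+1}2(E-iS),\qquad \tfrac{N^2+1}2(E+iS)$$

to the momenta $r,-r,ir,-ir$. The sum of the pieces is constant and positive definite. The corresponding values of $\frac{1+\beta}{1-\beta}$ are $N$, $1/N$ and $\frac{2N\pm i(N^2-1)}{N^2+1}$. The weighted sum of the pieces is therefore

$$N^2(G-\mathbf m)+(\mathbf L-G)+2NE+(N^2-1)S=(N^2-1)J(H).$$

This is an $r$-splitting, so Algorithm 2 converges at rate $r$. Theorems 3 and 4 then give $\rho\le r$. $\square$
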